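\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\nopagebreak\hfill\rule{1ex}{0.8em}\medskip}

\DeclareMathOperator{\val}{value}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\E}{E}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\option}{\textsc{Option}}
\newcommand{\woption}{\textsc{Weighted-Option}}

\title{Opportunity Costs with Options:\\
Combinatorial Auctions with Matroid Budgets and Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the bids in a combinatorial auction are given in an order in which no bid conflicts with more than $\beta$ mutually compatible later bids. The opportunity cost algorithm then approximates the best revenue within a factor of $\beta$, and within $\beta+t$ if each bid is also subject to at most $t$ cardinality limits. We ask which other side constraints are this cheap. We obtain the same ratio $\beta+t$ for arbitrary matroid constraints. More generally, we obtain it for total welfare when each bid involves at most $t$ parties with gross substitutes valuations. The algorithm is deterministic and runs in polynomial time with value oracles. For polynomially bounded weights, a special case is a one-pass $(t+\epsilon)$-approximation for the intersection of $t$ matroids, the ratio conjectured by Garg, Jordan, and Svensson. If instead each bid is subject to at most $s$ limits on total price, we obtain the ratio $(\sqrt{\beta+2s}+\sqrt{s})^2$ with a linear number of arithmetic operations. The square root cannot be avoided relative to the underlying linear program, whose worst-case integrality gap for such limits is $\beta+\Theta(\sqrt{s\beta})$ when $\beta\ge 4s$.
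\end{abstract}

\section{Introduction}
\label{section-intro}

In a combinatorial auction, each bid names a set of objects and a price, and two bids that name a common object cannot both win. Choosing the most profitable winners means finding a maximum weight independent set in the \emph{bid graph}, whose edges join conflicting bids. No useful guarantee can be expected for general bid graphs, but the bids in an auction are often structured.

Akcoglu, Aspnes, DasGupta, and Kao \cite{AADK} measured this structure by a single number. Order the bids, and let $\beta$ be the largest size of an independent set among a bid and its later neighbors. Their \emph{opportunity cost algorithm}, which builds on \cite{BarNoy,BD}, has approximation ratio $\beta$. There is an order with $\beta=1$ if the bids are intervals, and one with $\beta\le k+1$ if they are connected subsets of an object graph of treewidth $k$. The best value of $\beta$ is now called the inductive independence number \cite{YB}.

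The same paper considers budgets. If each bid falls under at most $t$ limits of the form ``accept at most $k$ of these bids,'' the ratio rises only to $\beta+t$. If each bid falls under one limit on total price, the ratio obtained there is $2\beta+3$. This contrast suggests a question that does not seem to have been asked: \emph{which side constraints add only $1$ to the ratio?}

Consider a port that sells intervals of time at a berth. A shipping line bids on many intervals. Each interval it wins needs a ship of its own, and each ship can make only some of the dates. The sets of bids that the line can honor form a matroid, and writing this matroid as a list of cardinality limits may put every bid under a huge number of them. The line's profit may also depend on which ship is sent when, and a pilot company may serve the calls at a cost that rises with their number. How much should the port charge a bid for using up such opportunities?

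We show in Section~\ref{section-gs} that every party of this kind adds only $1$. If each bid involves at most $t$ parties, and their valuations satisfy the gross substitutes condition of Kelso and Crawford \cite{KC}, then welfare can be approximated within $\beta+t$, given the order. The valuations may forbid sets of bids and need not be monotone or nonnegative. Our algorithm scans the bids forward and gives every party to a promising bid an \emph{option} on it, priced so that the party gains the bid's entire surplus. It then scans backward and accepts a bid only if all of its parties choose to exercise their options.

Section~\ref{section-matroid} specializes this result to matroid budgets. For one matroid, the best earlier bound we know of is $2\beta+2$, from a prophet inequality of Baek and Ma \cite{BM}. For several matroids, combining the contention resolution schemes of \cite{CQ,CVZ} gives $O(\beta+t)$, again with a leading constant larger than $1$. When the bid graph has no edges, ratios below $t$ are known for offline matroid intersection \cite{LSV,Settling}. Those results do not apply to our graphs, in which a bid may conflict with any number of mutually compatible earlier bids.

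The closest work in technique is that of Garg, Jordan, and Svensson \cite{GJS}, who extended the streaming matching algorithm of Paz and Schwartzman \cite{PS} to matroids. For matroid budgets and an edgeless bid graph, our forward scan is theirs. They extract a solution for two matroids by means of matroid kernels, show that this method fails for three, and conjecture that the ratio $t+\epsilon$ nevertheless holds for $t$ matroids. Our backward scan replaces the kernels and yields that ratio (Corollary~\ref{corollary-stream}). Its analysis tracks the best completion of the bids accepted so far, a quantity also used in the matroid prophet inequality of Kleinberg and Weinberg \cite{KW}.

Limits on total price do not satisfy gross substitutes, and we treat them in Section~\ref{section-weighted}. With at most $s$ of them per bid, we approximate revenue within $\beta+O(s+\sqrt{s\beta})$ using a linear number of arithmetic operations. This answers the question on overlapping weighted budgets posed in \cite{AADK}. For $s=1$ it improves on $2\beta+3$ whenever $\beta\ge4$. We then show that, for large $\beta$, neither the term $t$ nor the order of the term $\sqrt{s\beta}$ can be improved relative to the linear program behind these algorithms. Section~\ref{section-open} lists some open problems.

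\section{Auctions with gross substitutes}
\label{section-gs}

\subsection{The model}

Let $G=(V,E)$ be a bid graph on $n$ bids with a given linear order $<$. We write $u\to v$, and call $v$ a \emph{successor} of $u$, if $uv\in E$ and $u<v$. Let $\beta(G)$ be the largest size of an independent set among a bid and its successors. Throughout, $\beta\ge1$ is an integer with $\beta(G)\le\beta$. Each bid $u$ has a price $w(u)$. For a function $p$ on bids we write $p(X)=\sum_{u\in X}p(u)$, and we abbreviate $X\cup\{u\}$ to $X+u$.

Each \emph{party} $i$ is involved in a set $S_i$ of bids and has a valuation $f_i:2^{S_i}\to\R\cup\{-\infty\}$ with $f_i(\emptyset)=0$. A set is \emph{acceptable} to $i$ if its value is finite. We assume that subsets of acceptable sets are acceptable. We also assume that single bids are acceptable, since any other bid can be deleted. Let $P(u)=\{i:u\in S_i\}$, and suppose that $|P(u)|\le t$ for all $u$. The goal is to find an independent set $B$ of $G$ that maximizes the \emph{welfare}
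\[
F(B)=w(B)+\sum_i f_i(B\cap S_i).
\]

A set $X\subseteq S_i$ is \emph{demanded} at $\pi\in\R^{S_i}$ if it maximizes $f_i(X)-\pi(X)$. The valuation satisfies \emph{gross substitutes} if, whenever $\pi\le\pi'$ and $X$ is demanded at $\pi$, some set demanded at $\pi'$ contains all $u\in X$ with $\pi(u)=\pi'(u)$. This is equivalent to $M^\natural$-concavity \cite{FY,Murota}. Standard examples are the function that is $0$ on the independent sets of a matroid and $-\infty$ elsewhere, a concave function of $|X|$, and the maximum weight of a matching of bids in $X$ to resources \cite{Murota}.

We compare our solutions with the following relaxation, whose graph constraints are those of \cite{CQ}. Choose $x\in[0,1]^V$ with
\begin{equation}
\label{eqn-lp}
x_u+\sum_{v:\,u\to v}x_v\le\beta\qquad\text{for all }u\in V.
\end{equation}
For each party $i$, choose a random acceptable set $X_i\subseteq S_i$ with $\Pr[u\in X_i]=x_u$ for all $u\in S_i$. Let $\LP$ be the maximum of $\sum_u x_uw(u)+\sum_i\E f_i(X_i)$. Every independent set of finite welfare gives a solution, so $\LP$ is at least the optimal welfare.

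\subsection{The option algorithm}

An \emph{option} on $u$ gives party $i$ the right to take $u$ at a \emph{strike price} $p_i(u)$, which may be negative. Options are only a bookkeeping device. Suppose that $i$ is committed to a set $A$ and holds options on a disjoint set $T$. The most it can obtain is
\[
U_i(A,T)=\max_{J\subseteq T}\bigl(f_i(A\cup J)-p_i(J)\bigr).
\]
If $A$ is acceptable, the party's \emph{reservation price} for another bid $u\in S_i\setminus(A\cup T)$ is
\[
r_i(u\mid A,T)=U_i(A+u,T)-U_i(A,T).
\]
This is $-\infty$ exactly when $A+u$ is unacceptable. Separating the sets $J$ that contain $u$ from those that do not gives
\begin{equation}
\label{eqn-step}
U_i(A,T+u)=U_i(A,T)+\max\bigl(0,\;r_i(u\mid A,T)-p_i(u)\bigr).
\end{equation}

The algorithm \option{} has two stages. The first decides which bids to \emph{keep}. We write $K_i$ for the set of kept bids in $S_i$, and $K_i^{<u}$ for those among them that precede $u$.

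\begin{enumerate}
\item[OP1] Consider the bids $u$ in increasing order. Each party $i\in P(u)$ gives the \emph{quote} $q_i(u)=r_i(u\mid\emptyset,K_i^{<u})$. Set
\begin{equation}
\label{eqn-value}
\val(u)=w(u)+\sum_{i\in P(u)}q_i(u)-\sum_{v\to u}y(v),
\qquad y(u)=\max(0,\val(u)).
\end{equation}
For each $i\in P(u)$, set $p_i(u)=q_i(u)-y(u)$. Keep $u$ if $y(u)>0$.

\item[OP2] Start with $B=\emptyset$ and consider the kept bids $u$ in decreasing order. A party $i\in P(u)$ \emph{vetoes} $u$ if
\[
r_i(u\mid B\cap S_i,\,K_i^{<u})<p_i(u).
\]
Add $u$ to $B$ if no party vetoes it and it has no successor in $B$.
\end{enumerate}

The output $B$ is independent in $G$. It is acceptable to every party, because a reservation price of $-\infty$ always causes a veto. With no parties, this is the algorithm of \cite{AADK}, apart from the treatment of bids of value zero.

A party may veto a bid that it could still accept, because it prefers an earlier option. That option may later be lost to a conflict or to another party's veto. The main point of the analysis is that the wasted veto has been paid for even then.

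\subsection{Approximation ratio}

The three lemmas in this section concern a single party $i$ with a gross substitutes valuation. They do not use (\ref{eqn-value}), and they hold however the numbers $y(u)\ge0$ are chosen.

\begin{lemma}
\label{lemma-monotone}
Let $A\subseteq A'$ and $T\subseteq T'$, where $A'$ is acceptable, $A'\cap T'=\emptyset$, and $u\in S_i\setminus(A'\cup T')$. Then $r_i(u\mid A',T')\le r_i(u\mid A,T)$.
\end{lemma}
\begin{proof}
For a real vector $\pi$ on $S_i\setminus\{u\}$, define the finite number
\[
\rho(\pi)=\max_{X\not\ni u}\bigl(f_i(X+u)-\pi(X)\bigr)-\max_{X\not\ni u}\bigl(f_i(X)-\pi(X)\bigr).
\]
When the other bids are priced by $\pi$, the bid $u$ lies in a demanded set if and only if its own price is at most $\rho(\pi)$. Price $u$ at exactly $\rho(\pi)$ and raise the other prices. By gross substitutes, $u$ still lies in a demanded set. Hence $\rho$ is nondecreasing.

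Let $\pi_M$ equal $-M$ on $A$, $p_i$ on $T$, and $M$ elsewhere. Subtract $M|A|$ from both maxima in $\rho(\pi_M)$. The terms with $A\subseteq X\subseteq A\cup T$ become the terms of $U_i(A+u,T)$ and $U_i(A,T)$, and all other terms tend to $-\infty$ as $M\to\infty$. Since $U_i(A,T)$ is finite, $\rho(\pi_M)$ tends to $r_i(u\mid A,T)$. Define $\pi'_M$ in the same way from $A'$ and $T'$. For large $M$ we have $\pi'_M\le\pi_M$, and the lemma follows by taking limits.
\end{proof}

The next lemma bounds what any solution can be worth to the party.

\begin{lemma}
\label{lemma-upper}
We have $U_i(\emptyset,K_i)=y(K_i)$, and every acceptable $X\subseteq S_i$ satisfies
\[
f_i(X)\le y(K_i)+p_i(X).
\]
\end{lemma}
\begin{proof}
By (\ref{eqn-step}), keeping $u\in S_i$ increases $U_i(\emptyset,\cdot)$ by $q_i(u)-p_i(u)=y(u)$. This proves the first claim.

Let $X_0=X\setminus K_i$. By the definition of $U_i$,
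\[
f_i(X)-p_i(X\cap K_i)\le U_i(X_0,K_i).
\]
Pass from $U_i(\emptyset,K_i)$ to $U_i(X_0,K_i)$ by adding the bids of $X_0$ one at a time. By Lemma~\ref{lemma-monotone}, adding $u$ causes an increase of at most $r_i(u\mid\emptyset,K_i^{<u})=q_i(u)$. This equals $p_i(u)$, since $u$ was not kept. Thus $U_i(X_0,K_i)\le y(K_i)+p_i(X_0)$.
\end{proof}

We now show that the party's final value exceeds its quotes by enough to cover all of its vetoes.

\begin{lemma}
\label{lemma-veto}
Suppose that $B$ is built by considering the kept bids in decreasing order, rejecting every bid that $i$ vetoes and accepting or rejecting the others arbitrarily. Let $D_i$ be the set of bids that $i$ vetoes. Then at the end
\[
f_i(B\cap S_i)\ge q_i(B\cap S_i)+y(D_i).
\]
\end{lemma}
\begin{proof}
At any moment let $A=B\cap S_i$, let $T$ consist of the bids of $K_i$ not yet considered, and put
\[
\Phi=U_i(A,T)-p_i(A).
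\]
Initially $\Phi=y(K_i)$ by Lemma~\ref{lemma-upper}. Finally $\Phi=f_i(B\cap S_i)-p_i(B\cap S_i)$.

When $u\in K_i$ is considered, $T$ changes from $K_i^{<u}+u$ to $K_i^{<u}$. Let $r=r_i(u\mid A,K_i^{<u})$. There are three cases.
\begin{enumerate}
\item If $u$ is accepted, then $r\ge p_i(u)$. By (\ref{eqn-step}),
$U_i(A,K_i^{<u}+u)=U_i(A+u,K_i^{<u})-p_i(u)$, so $\Phi$ does not change.
\item If $i$ vetoes $u$, then $r<p_i(u)$. By (\ref{eqn-step}), $\Phi$ does not change.
\item If $u$ is rejected without a veto from $i$, then $\Phi$ falls by $r-p_i(u)$. Lemma~\ref{lemma-monotone} gives $r\le q_i(u)$, so the fall is at most $y(u)$.
\end{enumerate}
The final value of $\Phi$ is therefore at least $y(B\cap S_i)+y(D_i)$. Since $p_i+y=q_i$, this is the claim.
\end{proof}

\begin{theorem}
\label{theorem-main}
Suppose that $\beta(G)\le\beta$, every valuation satisfies gross substitutes, and each bid involves at most $t$ parties. Let $B$ be the output of \option{}, and let $Y=y(V)$.
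\begin{enumerate}
\item $F(B)\ge Y$ and $\LP\le(\beta+t)Y$. In particular, \option{} has approximation ratio $\beta+t$.
\item If $G$ has no edges and $t\ge1$, then $\LP\le tY$, and the ratio is $t$.
\item For all $\beta$ and $t$, there is an instance on which the ratio is exactly $\beta+t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lemma-veto} over the parties and apply (\ref{eqn-value}) to the bids of $B$:
\[
F(B)\ge\sum_{u\in B}\Bigl(w(u)+\sum_{i\in P(u)}q_i(u)\Bigr)+\sum_iy(D_i)
=y(B)+\sum_{u\in B}\sum_{v\to u}y(v)+\sum_iy(D_i).
\]
Every kept bid is in $B$, has a successor in $B$, or is vetoed. So the right side is at least $Y$.

Now take any solution of the relaxation. By Lemma~\ref{lemma-upper}, its objective value is at most
\[
\sum_iy(K_i)+\sum_ux_u\Bigl(w(u)+\sum_{i\in P(u)}\bigl(q_i(u)-y(u)\bigr)\Bigr).
\]
Write $t_u=|P(u)|$. By (\ref{eqn-value}) and $\val(u)\le y(u)$, this is at most
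\[
\sum_ut_uy(u)+\sum_ux_u\Bigl((1-t_u)y(u)+\sum_{v\to u}y(v)\Bigr)
=\sum_uy(u)\Bigl((1-x_u)t_u+x_u+\sum_{v:\,u\to v}x_v\Bigr).
\]
By (\ref{eqn-lp}), the coefficient of $y(u)$ is at most $t+\beta$. If $G$ has no edges, the coefficient is a convex combination of $t_u$ and $1$, which proves the second part.

For the third part, give all bids price $1$. Let the first bid $u$ have $\beta$ pairwise nonadjacent successors. Add $t$ isolated bids $v_1,\dots,v_t$. Party $i$ has $S_i=\{u,v_i\}$, forbids the pair, and values all other sets at $0$. Then $y(u)=1$, and every other bid has value $0$. The algorithm returns $\{u\}$, while the other $\beta+t$ bids can win together.
\end{proof}

\subsection{Running time}

\begin{theorem}
\label{theorem-time}
\option{} uses at most $4tn$ evaluations of the functions $U_i$ and $O((t+1)n+|E|)$ other arithmetic operations. For integer prices and integer gross substitutes valuations given by value oracles, it runs in polynomial time.
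\end{theorem}
\begin{proof}
Each stage computes at most one reservation price for each bid and each of its parties. A gross substitutes valuation remains one after fixing an acceptable set $A$, restricting to $T$, and subtracting prices. Such a function is maximized by starting from the empty set and repeatedly adding the element of largest positive marginal value \cite{Murota}. So one evaluation of $U_i$ takes $O(|S_i|^2)$ oracle calls.

Suppose that all prices and finite values are integers of absolute value at most $W$. Lemma~\ref{lemma-monotone} gives $q_i(u)\le f_i(\{u\})\le W$. It follows from (\ref{eqn-value}) that $y(u)\le(t+1)W$, and that $q_i(u)\ge-tW$ if $u$ is kept. All numbers used thus have polynomial length.
\end{proof}

\section{Matroid budget constraints}
\label{section-matroid}

\subsection{Quotes and vetoes}

A \emph{matroid budget} is a party whose valuation is $0$ on the independent sets of a matroid $M_i$ on $S_i$ and $-\infty$ elsewhere. If all parties are of this kind, welfare is just revenue. A set of bids is \emph{feasible} if it is independent in $G$ and respects all budgets.

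Put $c_i(u)=-q_i(u)$ and $z_i(u)=-p_i(u)=c_i(u)+y(u)$. For $\theta>0$, let $T_\theta=\{v\in T:z_i(v)\ge\theta\}$. The greedy algorithm for matroids shows that, for acceptable $A$,
\[
U_i(A,T)=\int_0^\infty\bigl(\rk_i(A\cup T_\theta)-|A|\bigr)\,d\theta .
\]
Hence, if $A+u$ is acceptable, $-r_i(u\mid A,T)$ is the largest $\theta>0$ for which $A\cup T_\theta$ spans $u$, or $0$ if there is none. This gives the following explicit rules.
\begin{enumerate}
\item In the first stage, $c_i(u)$ is the largest $\theta>0$ such that $u$ is spanned in $M_i$ by $\{v\in K_i^{<u}:z_i(v)\ge\theta\}$, or $0$ if there is none. We have $\val(u)=w(u)-\cost(u)$, where
\[
\cost(u)=\sum_{v\to u}y(v)+\sum_{i\in P(u)}c_i(u).
\]
\item In the second stage, $i$ vetoes $u$ if and only if $u$ is spanned in $M_i$ by
\[
(B\cap S_i)\cup\{v\in K_i^{<u}:z_i(v)>z_i(u)\}.
\]
\end{enumerate}

For example, let three nonconflicting bids have prices $100$, $1$, $2$, in that order, and allow any two to win. All three are kept. A second stage that accepted every bid that fits would collect only $3$. Ours accepts the last bid, vetoes the middle one, and collects $102$.

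Finding $c_i(u)$ by binary search, we obtain from Theorem~\ref{theorem-main}:

\begin{corollary}
\label{corollary-matroid}
If each bid lies in at most $t$ matroid budgets, then \option{} approximates the maximum revenue within $\beta+t$, using $O(tn\log n)$ rank queries.
\end{corollary}

\subsection{Keeping fewer bids}

A bid that is not kept plays no further role and can be forgotten. As in \cite{PS,GJS}, we can save space by fixing $0<\epsilon\le1$ and keeping $u$ only if
\begin{equation}
\label{eqn-threshold}
w(u)>(1+\epsilon)\cost(u).
\end{equation}
For every other bid we set $y(u)=0$. Define $w'(u)=w(u)$ for kept bids and $w'(u)=\min(w(u),\cost(u))$ for the rest. The modified algorithm behaves exactly as \option{} does on the prices $w'$. For nonnegative prices we have $w\le(1+\epsilon)w'$. So Theorem~\ref{theorem-main} gives, for every feasible set $O$,
\begin{equation}
\label{eqn-pruned}
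w(B)\ge Y\qquad\text{and}\qquad w(O)\le(1+\epsilon)(\beta+t)Y .
\end{equation}
Here and in the next two corollaries, $\beta+t$ may be replaced by $t$ if $G$ has no edges and $t\ge1$. In that case the order of the bids is arbitrary.

\begin{corollary}
\label{corollary-stream}
Suppose that the bids arrive in the order $<$, have prices in $[1,W]$, and each lie in at least one and at most $t$ matroid budgets given by oracles. Then a $(1+\epsilon)(\beta+t)$-approximation can be computed in one pass, storing $O\bigl(\rk(M_i)\,\epsilon^{-1}\log(2W/\epsilon)\bigr)$ bids from each $S_i$.
\end{corollary}
\begin{proof}
Only the space bound remains to be shown. For $u\in K_i$, condition (\ref{eqn-threshold}) gives $y(u)>\epsilon c_i(u)$ and $y(u)>\epsilon w(u)/(1+\epsilon)\ge\epsilon/2$. Therefore
\[
(1+\epsilon)\max(c_i(u),\epsilon/4)\le z_i(u)\le W.
\]
Assign to $u$ an integer power $\theta$ of $1+\epsilon$ with $\max(c_i(u),\epsilon/4)<\theta\le z_i(u)$. There are $O(\epsilon^{-1}\log(2W/\epsilon))$ possible powers. Since $c_i(u)<\theta$, the bid $u$ is not spanned by the earlier bids assigned the same $\theta$. The bids assigned any one power are thus independent in $M_i$.
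\end{proof}

After rescaling $\epsilon$, the edgeless case is a one-pass $(t+\epsilon)$-approximation for the intersection of $t$ matroids.

The threshold also lets us apply a known reduction from submodular to linear objectives \cite{LW,GJS,CQ}. The case $t=0$ of the following result is due to Chekuri and Quanrud \cite{CQ}.

\begin{corollary}
\label{corollary-submodular}
If each bid lies in at most $t$ matroid budgets, then a monotone submodular function $g$ with $g(\emptyset)=0$, given by a value oracle, can be maximized over the feasible sets within a factor of $(\sqrt{\beta+t}+1)^2$.
\end{corollary}
\begin{proof}
Let $w(u)$ be the marginal value of $u$ with respect to all bids kept before it, and use (\ref{eqn-threshold}). Let $K$ be the final set of kept bids. Submodularity and (\ref{eqn-pruned}) give $g(B)\ge w(B)\ge Y$. By (\ref{eqn-threshold}), $g(K)=w(K)\le(1+1/\epsilon)Y$. For any feasible $O$,
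\[
g(O)\le g(K)+w(O\setminus K)\le\bigl(1+1/\epsilon+(1+\epsilon)(\beta+t)\bigr)Y.
\]
Take $\epsilon=1/\sqrt{\beta+t}$.
\end{proof}

\subsection{Examples}

With the orders constructed in \cite[Section~3]{AADK}, our results give:
\begin{enumerate}
\item A $2$-approximation for choosing disjoint intervals, or disjoint subtrees of a tree, of maximum total price subject to an arbitrary matroid.
\item A $(\beta+1)$-approximation when each bidder has nested quotas, say by city, region, and country. Treating $d$ levels of quotas as overlapping cardinality limits gives only $\beta+d$.
\item A $(k+2)$-approximation for welfare when the bids are connected subsets of an object graph with a given tree decomposition of width $k$, and each bidder has a gross substitutes valuation on her own bids.
\item A $3$-approximation for the port of Section~\ref{section-intro}. Each interval involves one shipping line with a matching valuation, and one pilot company whose cost is convex in its number of calls.
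\end{enumerate}

\section{Weighted budget constraints}
\label{section-weighted}

A \emph{weighted budget} is a set $R_j$ of bids with a limit $b_j$, and it requires that $w(B\cap R_j)\le b_j$. In this section the objective is revenue. Each bid lies in at most $t\ge0$ matroid budgets and at most $s\ge1$ weighted budgets. After deleting useless bids, we may assume that all prices are positive and that $w(u)\le b_j$ for $u\in R_j$. We add the constraints $\sum_{u\in R_j}x_uw(u)\le b_j$ to the relaxation.

\subsection{Overlapping weighted constraints}

The difficulty is that a tiny accepted bid can block a large one without having paid for it. In \cite{AADK} this is handled by solving separately for heavy and light bids, which doubles the term $\beta$. When budgets overlap, a bid can also be heavy in one and light in another. We use the proportional charge that \cite{AADK} applies to light bids, with a larger multiplier $\kappa>2$, and we let a large bid evict small ones. Resolving an overflow in favor of larger items is familiar from randomized rounding \cite{BKNS}. The algorithm \woption{} is as follows.

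\begin{enumerate}
\item[WO1] Run OP1 with
\begin{equation}
\label{eqn-wvalue}
\val(u)=w(u)-\cost(u)-\kappa\sum_{j:\,u\in R_j}\frac{w(u)}{b_j}\sum_{v\in R_j,\ v<u}y(v).
\end{equation}
We call the last subtracted term the \emph{fee} of $u$.

\item[WO2] Maintain a set $A$ of \emph{admitted} bids and a set $B\subseteq A$ of winners, both initially empty. Consider the kept bids $u$ in decreasing order. Let $J$ be the set of all $j$ with $u\in R_j$ and $w(B\cap R_j)+w(u)>b_j$, and let
\[
\sigma=\sum_{j\in J}\frac{w(B\cap R_j)}{b_j}.
\]
Reject $u$ if it has a successor in $A$, if a matroid budget vetoes it (with $A$ in place of $B$), or if $\sigma\ge1/\kappa$. Otherwise remove from $B$ all bids in $\bigcup_{j\in J}R_j$, and then add $u$ to both $A$ and $B$.
\end{enumerate}

Evicted bids remain in $A$. The set $A$ is independent in $G$ and in each matroid, and its subset $B$ also respects the weighted budgets. The algorithm returns $B$.

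\begin{theorem}
\label{theorem-weighted}
Suppose that $\beta(G)\le\beta$ and each bid lies in at most $t$ matroid budgets and at most $s$ weighted budgets. For a suitable $\kappa$,
\begin{enumerate}
\item \woption{} approximates $\LP$, and hence the maximum revenue, within $\bigl(\sqrt{\beta+t+2s}+\sqrt s\bigr)^2$.
\item If $s=1$, the ratio improves to $\bigl(\sqrt{\beta+t+1}+1\bigr)^2$.
\item If $t=0$, the algorithm uses $O(sn+|E|)$ arithmetic operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y=y(V)$. By (\ref{eqn-wvalue}), the price $w(u)$ is at most
\begin{equation}
\label{eqn-split}
\Bigl(y(u)+\sum_{v\to u}y(v)\Bigr)+\sum_{i\in P(u)}c_i(u)+(\text{fee of }u),
\end{equation}
with equality if $u$ is kept.

Take a solution of the relaxation, multiply (\ref{eqn-split}) by $x_u$, and sum over $u$. The first terms contribute at most $\beta Y$ by (\ref{eqn-lp}). Lemma~\ref{lemma-upper} gives $c_i(X)\le y(K_i)$ for every independent set $X$ of $M_i$, so the second terms contribute at most $tY$. The fees contribute at most $\kappa\sum_jy(R_j)\le\kappa sY$. Thus
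\[
\LP\le(\beta+t+\kappa s)Y.
\]

Next, sum (\ref{eqn-split}) over the final set $A$. The first terms include $y(v)$ for every $v$ that is in $A$ or has a successor in $A$. Lemma~\ref{lemma-veto}, applied to $A$, gives $c_i(A\cap S_i)\ge y(D_i)$, so the second terms cover all vetoed bids. Any remaining kept bid $v$ was rejected with $\sigma\ge1/\kappa$. The winners at that moment belong to $A$ and come after $v$. The coefficient of $y(v)$ in their fees is therefore at least $\kappa\sigma\ge1$. Hence $w(A)\ge Y$.

It remains to bound the evictions. Suppose that $u$ is admitted. Each $j\in J$ has $w(B\cap R_j)<b_j/\kappa$, so $w(u)>(1-1/\kappa)b_j$. The bids evicted by $u$ have total price at most
\[
\sum_{j\in J}\frac{w(B\cap R_j)}{b_j}\,b_j\le\sigma\,\frac{\kappa\,w(u)}{\kappa-1}\le\frac{w(u)}{\kappa-1}.
\]
At the end, therefore, $w(B)\ge w(A)(\kappa-2)/(\kappa-1)$. The ratio is at most $(\beta+t+\kappa s)(\kappa-1)/(\kappa-2)$, and $\kappa=2+\sqrt{(\beta+t+2s)/s}$ gives the first part.

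If $s=1$, a bid that evicts others uses more than a fraction $1-1/\kappa>1/\kappa$ of its only weighted budget. It is never evicted itself, so $w(A)\le w(B)\,\kappa/(\kappa-1)$. The ratio is at most $(\beta+t+\kappa)\kappa/(\kappa-1)$, and $\kappa=1+\sqrt{\beta+t+1}>2$ gives the second part.

For the third part, store for each $R_j$ the running sum of $y$, the list of its current winners, and their total price. Apart from scanning edges, considering a bid takes $O(s)$ operations. Each bid is evicted at most once, which takes another $O(s)$.
\end{proof}

\subsection{Limits of the relaxation}

The \emph{integrality gap} of a family of instances is the supremum of the ratio of $\LP$ to the maximum revenue. The next theorem shows that weighted budgets really are more expensive than matroid budgets in this sense.

\begin{theorem}
\label{theorem-gap}
Consider instances with $\beta(G)\le\beta$ and the relaxation with right side $\beta$ in (\ref{eqn-lp}).
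\begin{enumerate}
\item With at most $t\ge1$ matroid budgets per bid, no weighted budgets, and $\beta\ge2t^2$, the integrality gap lies between $\beta+t-t/\lfloor\beta/t^2\rfloor$ and $\beta+t$.
\item With at most $s$ weighted budgets per bid, no matroid budgets, and $\beta\ge4s$, it lies between $\beta+\frac14\sqrt{s\beta}$ and $\beta+4\sqrt{s\beta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{theorem-main} and~\ref{theorem-weighted}, since $3s+2\sqrt{s(\beta+2s)}\le4\sqrt{s\beta}$ when $\beta\ge4s$.

For the first lower bound, let $m=\lfloor\beta/t^2\rfloor$ and give all bids price $1$. Begin the order with $tm$ \emph{early} bids, each with $x=1/m$. Give each early bid $t$ later \emph{partners} of its own, each with $x=1-1/m$. For each early bid and each of its partners, a budget allows only one of the two. The sum of $x$ so far is $t+t^2(m-1)\le\beta$. Append bids that lie in no budget until the sum is $\beta+t-t/m$. Join all pairs of bids, except an early bid and its own partners.

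Then $\beta(G)\le2$ and the maximum revenue is $1$. For an early bid, the left side of (\ref{eqn-lp}) omits its partners, whose $x$-values sum to $t-t/m$. For any other bid it omits the early bids, whose $x$-values sum to $t$. So $x$ is a solution of value $\beta+t-t/m$.

For the second lower bound, let $h=\lfloor\sqrt{\beta/(4s)}\rfloor\ge1$ and $L=2h$, so that $sL^2\le\beta$. Each bid will occupy consecutive slots among $1,\dots,N$, and its price will be the number of slots it occupies. For each $k$ with $L\le k\le N$, create $L$ \emph{teams}. A team has $s$ \emph{large} bids, each occupying slots $k-L+1,\dots,k$. It also has $s$ \emph{packs} of $L$ \emph{small} bids, each occupying slot $k$. For each large bid and each pack in the same team, put a weighted budget with limit $L$ on that bid and that pack. Each of these bids lies in exactly $s$ budgets. For each such $k$, also add $2(\beta+sh-sL^2)$ small bids at slot $k$ that belong to no team or budget.

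Join two bids if they share a slot, unless one is large and the other is a small bid of the same team. Such a pair would exceed a common budget. Hence the bids in a feasible set occupy disjoint slots, and the maximum revenue is at most $N$.

Order the bids by last slot, putting large bids first in case of a tie. If $u$ has last slot $k$, all its successors occupy slot $k$. An independent set among the bids occupying one slot has at most one large and one small bid, so $\beta(G)\le2$. Slot $k$ is occupied by at most $sL^2$ large bids and by $sL^2$ small bids in teams, and so by at most $2(\beta+sh)$ bids in all. At least $sL=2sh$ of these are neither $u$ nor successors of $u$. If $u$ is large, take the small bids of its team. If $u$ is small, take the large bids that end at $k$. Setting $x=1/2$ everywhere therefore satisfies (\ref{eqn-lp}).

Each budget contains bids of total price $2L$, so it is satisfied as well. The bids ending at each $k$ have total price $2(\beta+sh)$, which gives $\LP\ge(N-L+1)(\beta+sh)$. Letting $N\to\infty$ shows that the gap is at least $\beta+sh\ge\beta+\frac14\sqrt{s\beta}$.
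\end{proof}

On each budget in the second construction, $x$ is the average of two affordable sets, the large bid and the pack. The lower bound thus survives if each weighted budget is replaced by the convex hull of its affordable sets. In particular, the bound $\LP\le(\beta+t)F(B)$ of Theorem~\ref{theorem-main} is false without gross substitutes, however $B$ is chosen.

Both constructions exploit the slack between $\beta$ and the independence numbers of individual neighborhoods. Adding a disjoint star with $\beta$ leaves, its center first and all prices negligible, makes $\beta(G)=\beta$ without affecting the bounds. The constructions limit analyses based on (\ref{eqn-lp}) and are not hardness results.

\section{Further Research}
\label{section-open}

Theorem~\ref{theorem-gap} leaves open whether a stronger relaxation gives the ratio $\beta+O(s)$ for weighted budgets in polynomial time. Our eviction argument also relies on a bid using up a budget in proportion to its price. We do not know a comparable algorithm for budgets with unrelated sizes, or for weighted budgets combined with general gross substitutes valuations.

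In our model, a bid is a single element for each of its parties. A seller who can supply only an independent set of objects sees a bid as several elements of one matroid. It would be interesting to know whether options can be priced so that bids of $k$ objects add only $k$ to the ratio in that setting.

Finally, the strike prices are not payments, and we have assumed that the valuations are known. Can the ratio $\beta+t$ be attained when the parties report their valuations strategically?

\end{document}
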